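\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dtv}{d_{TV}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{A square-summability barrier for Langevin-Simulated Annealing algorithms with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how closely the Euler scheme $(\bar Y_n)$ of the annealing equation
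$dY_t=-\sigma\sigma^\top\nabla V(Y_t)dt+\frac12a(t)^2\Upsilon(Y_t)dt+a(t)\sigma(Y_t)dW_t$
can follow its Gibbs measures $\nu_{a_n}$. Here $V$ has quadratic growth, a bounded Hessian and finitely many non-degenerate minimizers, and $\sigma$ is bounded and elliptic with a bounded derivative. The bounds of Bras and Pag\`es give the error $\delta_n=\dtv(\bar Y_n,\nu_{a_n})$ a rate close to $n^{-1/3}$. We prove that $\sum_n\delta_n^2=\infty$ for every schedule $a_n\downarrow0$ and every vanishing step sequence, the steps being $O(a_n^2)$ if the gradient is noisy. Conversely, for smooth dissipative coefficients and exact gradients, every regular rate which is not square summable is achieved. If the error is measured by a weighted relative entropy, the barrier needs no ellipticity, no uniform bound on $\sigma$ and no condition on the steps. In that metric, for $V=|x|^2/2$, small $\delta$ and large dimension $d$, halving the noise level while keeping accuracy $\delta$ takes of order $d/\delta^2$ iterations with the best additive noise, and $\sqrt d/\delta^2$ with the best multiplicative noise.
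\end{abstract}

\textbf{\textit{MSC Classification--}} 62L20, 65C30, 60H35, 60J22

\section{Introduction}

Langevin-Simulated Annealing minimizes a potential $V:\R^d\to\R$ by following the Gibbs measures $\nu_a\propto e^{-2V/a^2}$ while the noise level $a$ is lowered to $0$. With a position-dependent noise $\sigma:\R^d\to\mathcal M_d(\R)$ and $\Sigma:=\sigma\sigma^\top$, the underlying equation is
\begin{equation}\label{eq:sde}
dY_t=b_{a(t)}(Y_t)dt+a(t)\sigma(Y_t)dW_t,\qquad b_a:=-\Sigma\nabla V+\frac{a^2}{2}\Upsilon,\qquad \Upsilon_i:=\sum_{j=1}^d\partial_j\Sigma_{ij}.
\end{equation}
The algorithm is its Euler-Maruyama scheme $(\bar Y_n)$, with steps $(\gamma_n)$ and noise levels $(a_n)$.

Bras and Pag\`es proved its convergence in Wasserstein distance \cite{BP1} and then in total variation \cite{BP2}, for $a(t)=A/\sqrt{\log(t+e)}$ with $A$ large. For $\sigma\in\mathcal C^{2r}_b$ and $\gamma_n=n^{-\eta}$, \cite[Theorem 2.1(b)]{BP2} bounds
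$$\delta_n:=\dtv(\bar Y_n,\nu_{a_n})$$
by $n^{-(1-\eta)}+n^{-\eta r/(2r+1)}$, up to an arbitrarily small power of $n$. The best $\eta$ gives the exponent $r/(3r+1)<1/3$. One may hope to do better by a finer analysis, by other steps, by slower cooling or by a well-chosen $\sigma$.

\medskip

This paper determines how far these improvements can go. Under the assumptions of \cite{BP2} on $V$ and $\sigma$, we show that
\begin{equation}\label{eq:barrier}
\sum_{n\ge1}\delta_n^2=\infty
\end{equation}
for all $a_n\downarrow0$ and $\gamma_n\to0$, provided that the gradient is exact or that $\gamma_n=O(a_n^2)$. Conversely, let the coefficients be smooth and the gradient exact. If $\eps_n\downarrow0$, $(n\eps_n)$ is non-decreasing and $\sum\eps_n^2=\infty$, then an explicit tuning gives $\delta_n=o(\eps_n)$. Thus the rate $n^{-1/2}\log^{-\beta}(n)$ can be reached if and only if $\beta\le1/2$. These statements concern bounds valid at every iteration, like those of \cite{BP2}, and not the error at one prescribed final iteration.

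The reason for \eqref{eq:barrier} is visible when $d=1$, $V=x^2/2$ and $\sigma=1$. Let $v_n$ be the variance of $\bar Y_n$ and $r_n:=1-a_n^2/(2v_n)$ its relative error. Then
$$v_{n+1}/v_n=1-r_n^2+(\gamma_n-r_n)^2\ge1-r_n^2 .$$
A small step cools little and a large step heats, so the variance contracts by at most the \emph{square} of the error. In general the law of $\bar Y_n$ is not explicit, and the total variation distance controls no moment. We therefore replace the variance by bounded test functions which live at scale $a_n$ around the minimizers.

\medskip

We then allow $\sigma$ to be degenerate and to change freely from one iteration to the next. A one-step inequality (Proposition \ref{prop:onestep}) shows that the barrier survives for a weighted relative entropy. It also quantifies the benefit of multiplicative noise. For $V=|x|^2/2$ in large dimension, the cost of halving $a$ at a small accuracy $\delta$ falls from $d/\delta^2$ to $\sqrt d/\delta^2$, and in this metric it can fall no further.

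\medskip

Upper bounds for discretized annealing are also proved in \cite{TZ,GTC,HZ}. At a fixed temperature, \cite{PP} obtains an almost first order total variation bound with multiplicative noise, and \cite{FNHP} treats preconditioners depending on time and position. The closest lower bounds we know are those of \cite{CKSV}, which show that tempered Langevin dynamics in continuous time is slow for particular targets. In \cite{BGSH}, the stability of the Euler scheme is shown to restrict the preconditioners available for annealing Gaussian mixtures. The bias of the scheme for a fixed Gaussian target is classical, and \cite{PBM} computes the resulting final error sharply. To our knowledge, a lower bound on the tracking error which holds for all steps and schedules is new, as is the criterion \eqref{eq:barrier}.

\medskip

Section \ref{sec:results} contains the assumptions and the four theorems. The lower bounds in total variation are proved in Section \ref{sec:lower} and their converse in Section \ref{sec:upper}. Section \ref{sec:general} deals with arbitrary multiplicative noise and Section \ref{sec:dim} with the dependence on the dimension.

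\bigskip

\textsc{Notations}

As in \cite{BP2}, $\dtv(\mu,\nu)=\sup_{|f|\le1}|\mu(f)-\nu(f)|\in[0,2]$. We write $\KL$ for the relative entropy, $\|\cdot\|_F$ for the Frobenius norm and $\mathbf B(x,R)$ for closed balls. The letters $G$, $G'$, $G_n$ stand for independent standard Gaussian vectors in $\R^d$. A measure and its density share the same symbol. The values of the positive constants $C$ and $c$ may differ between occurrences.

\section{Assumptions and main results}\label{sec:results}

\subsection{Assumptions}

Throughout the paper $V$ is $\mathcal C^2$ and, with $V^\star:=\min V$,
\begin{equation}\label{eq:HV}\tag{$\mathcal H_V$}
\|\nabla^2V\|_\infty<\infty,\quad \liminf_{|x|\to\infty}\frac{V(x)}{|x|^2}>0,\quad \argmin V=\{x_1^\star,\dots,x^\star_{m^\star}\},\quad H_i:=\nabla^2V(x_i^\star)>0 .
\end{equation}
We set $\nu_a(dx)=\mathcal Z_ae^{-2(V(x)-V^\star)/a^2}dx$. As $a\to0$, $\nu_a$ converges to $\nu^\star=\sum_iw_i\delta_{x_i^\star}$ with $w_i\propto(\det H_i)^{-1/2}$, see \cite{Hwang}. For the first two theorems we assume that
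\begin{equation}\label{eq:Hs}\tag{$\mathcal H_\sigma$}
\sigma\text{ is }\mathcal C^1,\qquad \sigma\text{ and }\nabla\sigma\text{ are bounded},\qquad \Sigma\ge\sigma_0^2I_d\text{ for some }\sigma_0>0 .
\end{equation}
Both conditions follow from those of \cite[Section 2.1]{BP2}. In particular, the latter give $|\nabla V(x)|\ge c|x|$ for large $x$ and $|\nabla V|^2\le CV$, whence the quadratic growth.

Let $(a_n)$ be a positive non-increasing sequence and let $\gamma_n>0$. The scheme is
\begin{equation}\label{eq:scheme}
\bar Y_{n+1}=\bar Y_n+\gamma_n\big(b_{a_n}(\bar Y_n)+\zeta_n(\bar Y_n)\big)+a_n\sqrt{\gamma_n}\,\sigma(\bar Y_n)G_n,\qquad n\ge1,
\end{equation}
where $\bar Y_1$, the $G_n$ and the measurable random fields $\zeta_n$ are independent. The gradient noise satisfies
$$\E\zeta_n(x)=0\qquad\text{and}\qquad\sup_n\sup_{|x|\le R}\E|\zeta_n(x)|^6<\infty\ \text{ for every }R .$$
The law of $\bar Y_n$ is denoted by $\mu_n$, and $\delta_n:=\dtv(\mu_n,\nu_{a_n})$.

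\begin{remark}
The generator associated with \eqref{eq:sde} at level $a$ is
\begin{equation}\label{eq:gen}
L_af=-\langle\Sigma\nabla V,\nabla f\rangle+\frac{a^2}{2}\operatorname{div}(\Sigma\nabla f)=\frac{a^2}{2\nu_a}\operatorname{div}(\nu_a\Sigma\nabla f),
\end{equation}
so $\nu_a$ is invariant. In \cite{BP2} the correction term is printed as $a^2\Upsilon$. The factor $1/2$ is needed for the invariance used there: without it, the invariant density in dimension one is proportional to $\sigma^2e^{-2V/a^2}$.
\end{remark}

\subsection{Main results}

Let us set
$$S_i:=H_i^{1/2}\Sigma(x_i^\star)H_i^{1/2},\qquad \Theta:=\frac1{d^2}\Big(\sum_iw_i\tr S_i\Big)\Big(\sum_iw_i\tr S_i^{-1}\Big),\qquad \kappa_d:=\E\big||G|^2-d\big| .$$
By the Cauchy-Schwarz inequality $\Theta\ge1$. Equality holds exactly for the Newton-type choices $\Sigma(x_i^\star)=sH_i^{-1}$ with a common $s>0$.

\begin{theorem}\label{thm:lower}
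Assume \eqref{eq:HV}, \eqref{eq:Hs}, $a_n\downarrow0$ and $\gamma_n\to0$. The law of $\bar Y_1$ is arbitrary.
\begin{enumerate}[label=(\alph*)]
\item If $\zeta=0$ or if $\gamma_n=O(a_n^2)$, then $\sum_n\delta_n^2=\infty$. This remains true if $\sigma$ depends on $n$, with bounds in \eqref{eq:Hs} that are uniform in $n$.
\item If $\zeta=0$ and $\delta_n\to0$, then
\begin{equation}\label{eq:sharp}
\liminf_{N\to\infty}\frac1{\log(1/a_N)}\sum_{n\le N}\delta_n^2\ \ge\ \frac{\kappa_d^2}{2}\,\Theta .
\end{equation}
\item Assume that $\zeta=0$ and that the matrices $S_i$ have at least three distinct eigenvalues altogether. Run \eqref{eq:scheme} with any levels $\tilde a_n\sim a_n$ in place of $a_n$. Then we still have $\sum_n\dtv(\mu_n,\nu_{a_n})^2=\infty$.
\end{enumerate}
\end{theorem}

Part (a) covers all the schemes of \cite{BP2}, for which $\gamma_n=O(n^{-1/2})$ and $a_n^2\ge c/\log(n+1)$. Part (c) shows that the barrier is in general not removed by recalibrating the temperature.

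\begin{remark}
The constant $\kappa_d^2/2$ in (b) and the number three in (c) are optimal. Take $V=\frac12\langle Hx,x\rangle$, where $H$ has its eigenvalues in $\{s_1,s_2\}$. Take also $\sigma=I_d$, $\zeta=0$ and $\gamma_n=((n+n_0)\log(n+n_0))^{-1/2}$ with $n_0$ large. Define
$$\alpha_1=1,\qquad\alpha_{n+1}^2=(1-s_1s_2\gamma_n^2)\alpha_n^2,\qquad \tilde a_n^2=\Big(1-\frac{s_1+s_2}{2}\gamma_n\Big)\alpha_n^2 ,$$
so that $\alpha_n\downarrow0$. Start from $\nu_{\alpha_1}$ and run the scheme with the levels $\tilde a_n$. For $s\in\{s_1,s_2\}$,
$$(1-\gamma s)^2+2\gamma s\Big(1-\frac{s_1+s_2}{2}\gamma\Big)=1-s_1s_2\gamma^2,$$
hence $\mu_n=\nu_{\alpha_n}$ for all $n$. With $a_n=\alpha_n$, this shows that (c) can fail with two eigenvalues.

Now let $H=I_d$ and $a_n=\tilde a_n$. This sequence is non-increasing because $\gamma_{n+1}^{-1}-\gamma_n^{-1}\le1$. We have $\delta_n=\dtv(G,\sqrt{1-\gamma_n}\,G)\sim\kappa_d\gamma_n/2$ and $\log(1/a_N)\sim\frac12\sum_{n\le N}\gamma_n^2$, so \eqref{eq:sharp} is an equality.
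\end{remark}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:HV}, \eqref{eq:Hs} and $\zeta=0$. Assume furthermore that $V$ and $\sigma$ are $\mathcal C^\infty$ with derivatives of polynomial growth, that $\Sigma\nabla V$ and $\Upsilon$ are Lipschitz-continuous, and that $\langle\Sigma\nabla V(x),x\rangle\ge c|x|^2-C$. Let $\eps_n\downarrow0$ be such that $(n\eps_n)$ is non-decreasing and $\sum_n\eps_n^2=\infty$, and set
\begin{equation}\label{eq:tuning}
U_n:=e+\sum_{k\le n}\eps_k^2,\qquad \gamma_n:=\eps_nU_n^{-2/3},\qquad a_n:=\frac{A}{\sqrt{\log U_n}} .
\end{equation}
If $A$ is large enough, then $\delta_n=o(\eps_n)$ whenever $\E|\bar Y_1|^2<\infty$.
\end{theorem}

Apart from smoothness, these assumptions on $V$ and $\sigma$ follow from those of \cite{BP2}. For $\eps_n=n^{-\alpha}$ with $\alpha<1/2$, the cooling is logarithmic in $n$.

\medskip

We now drop \eqref{eq:Hs} and use a different noise $\sigma_n$, with its own correction term, at each iteration. We call $\sigma_n$ \emph{admissible} if it is measurable, if $\Sigma_n=\sigma_n\sigma_n^\top$ is $\mathcal C^1$, and if $\Sigma_n$ and $\nabla\Sigma_n$ have polynomial growth. No uniformity in $n$ is required. With $h_n:=d\mu_n/d\nu_{a_n}$ and $\Psi(h):=h-1-\log h\ge0$, we define
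\begin{equation}\label{eq:K}
\K_n:=\sup_{1\le\theta\le1+d^{-1/2}}\int\Psi(h_n)\,d\nu_{\theta a_n},
\end{equation}
and $\K_n:=\infty$ if $\mu_n$ has no density. For $\theta=1$ the integral is $\KL(\nu_{a_n}|\mu_n)$, so $\delta_n^2\le2\K_n$ by Pinsker's inequality.

\begin{theorem}\label{thm:general}
Assume \eqref{eq:HV} and $a_n\downarrow0$. For all admissible $(\sigma_n)$ and all steps $(\gamma_n)$, with or without gradient noise, we have $\sum_{n\ge m}\K_n=\infty$ for every $m$.
\end{theorem}

Finally, let $V=|x|^2/2$, $\zeta=0$ and $\mu_1=\nu_{a_1}$. Let $N^{\rm mult}(d,\delta)$ be the least $N$ for which some steps, some non-increasing levels and some admissible noises give
$$a_N\le a_1/2\qquad\text{and}\qquad\max_{n\le N}\K_n\le\delta^2 .$$
Let $N^{\rm add}(d,\delta)$ be the same quantity when each $\sigma_n$ has to be a constant matrix.

\begin{theorem}\label{thm:dim}
There are universal constants $c$, $C$, $\bar\delta>0$ such that, for $\delta\in(0,\bar\delta]$:
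\begin{enumerate}[label=(\alph*)]
\item $c\,d/\delta^2\le N^{\rm add}(d,\delta)\le Cd/\delta^2$ for every $d$. The lower bound only requires $\max_{n\le N}\delta_n\le\sqrt2\delta$.
\item $N^{\rm mult}(d,\delta)\ge c\sqrt d/\delta^2$ for every $d$.
\item $N^{\rm mult}(d,\delta)\le C\sqrt d/\delta^2$ for every $d$ larger than some $d_0(\delta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (a) and (c), multiplicative noise also gains a factor $\sqrt d$ when the accuracy is measured in total variation. The noise used in (c) has rank one and depends on $a_n$, so it lies outside \eqref{eq:Hs}. We prove Theorem \ref{thm:general} and Theorem \ref{thm:dim}(b) only for $\K_n$, not for $\delta_n^2$.
\end{remark}

\subsection{Local coordinates and test functions}

Let $\varrho(x)$ be the distance from $x$ to $\argmin V$. By \eqref{eq:HV}, for $a\le2$,
\begin{equation}\label{eq:gauss}
c\varrho^2\le V-V^\star\le C\varrho^2,\qquad \mathcal Z_a\asymp a^{-d},\qquad \nu_a(x)\le Ca^{-d}e^{-c\varrho(x)^2/a^2}.
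\end{equation}
Under \eqref{eq:Hs} we also have $|b_a|\le C(\varrho+a)$.

Near $x_i^\star$ we use the coordinate $z_i^a(x):=\sqrt2H_i^{1/2}(x-x_i^\star)/a$. In this coordinate, as $a\to0$ and locally uniformly, the density of $\nu_a$ converges to $w_i$ times the standard Gaussian density. Likewise the coefficients of $L_a$ converge to those of the Ornstein-Uhlenbeck generator
$$\mathcal L_if(z):=\tr(S_i\nabla^2f(z))-\langle S_iz,\nabla f(z)\rangle .$$
For a family $\phi=(\phi_i)_{i\le m^\star}$ in $\mathcal C_c^\infty(\R^d)$ we define
$$F_a^\phi:=\sum_i\phi_i\circ z_i^a,\qquad \ell_j(\phi):=\sum_iw_i\tr\big(S_i^j\,\E\nabla^2\phi_i(G)\big),\quad j=0,1,2 .$$
Let $X^x_s:=x+sb_a(x)+a\sigma(x)W_s$ and let $\mathcal A_x$ be its generator, whose coefficients are frozen at $x$. We set
$$P_{\gamma,a}f(x):=\E f(X^x_\gamma),\qquad Q_af(x):=\tfrac12(\mathcal A_x^2f)(x).$$
Thus $P_{\gamma,a}$ is the kernel of one step with exact gradient, and $L_af(x)=(\mathcal A_xf)(x)$.

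\section{Lower bounds in total variation}\label{sec:lower}

\subsection{Preliminary lemmas}

The first lemma is a weak error expansion of the kind introduced by Talay and Tubaro \cite{TT}, made uniform in $a$.

\begin{lemma}\label{lem:expansion}
Let $R\ge1$ and $F=F_a^\phi$, where the $\phi_i$ are supported in $\mathbf B(0,R)$ and have derivatives of orders $1$ to $6$ bounded by $M$. For $a\le1$ and $\gamma\le c$,
\begin{equation}\label{eq:expansion}
\|L_aF\|_\infty\le CR,\qquad\|Q_aF\|_\infty\le CR^2,\qquad\|P_{\gamma,a}F-F-\gamma L_aF-\gamma^2Q_aF\|_\infty\le CR^3\gamma^3 .
\end{equation}
Moreover $\nu_a(Q_aF)=\frac12\ell_2(\phi)+o(1)$ as $aR\to0$. These estimates depend on $\phi$ only through $M$, and on $\sigma$ only through the bounds in \eqref{eq:Hs}.
\end{lemma}
\begin{proof}
We have $\|\nabla^jF\|_\infty\le Ca^{-j}$ for $1\le j\le6$, and $F$ vanishes outside $\{\varrho\le CRa\}$. Hence
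\begin{equation}\label{eq:Ak}
|\mathcal A_x^kF(y)|\le C(1+\varrho(x)/a)^k\,\mathbf 1_{\varrho(y)\le CRa},\qquad k=1,2,3,
\end{equation}
which gives the first two bounds. By Taylor's formula, the remainder in \eqref{eq:expansion} is at most $\gamma^3\sup_{s\le\gamma}\E|\mathcal A_x^3F(X^x_s)|$. Now
\begin{equation}\label{eq:dist}
\varrho(x)\le\varrho(X^x_s)+Cs(\varrho(x)+a)+Ca|W_s| .
\end{equation}
So for $s\le c$, the event $\{\varrho(X^x_s)\le CRa\}$ forces $\varrho(x)\le Ca(R+|W_s|)$. The third bound follows from \eqref{eq:Ak}.

For small $aR$, the terms of $F$ have disjoint supports. We use the convergence of the coefficients in the coordinates $z_i^a$, with \eqref{eq:gauss} and \eqref{eq:Ak} for domination. This gives $\nu_a(Q_aF)=\sum_iw_iq_i+o(1)$, where $q_i$ is the same quantity for the generator $\mathcal L_i$ and the standard Gaussian law. In other words, $q_i$ is the coefficient of $\gamma^2$ in
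$$\E\phi_i\big((I_d-\gamma S_i)G+(2\gamma S_i)^{1/2}G'\big).$$
This Gaussian vector has covariance $I_d+\gamma^2S_i^2$, so $q_i=\frac12\tr(S_i^2\,\E\nabla^2\phi_i(G))$.
\end{proof}

\begin{lemma}\label{lem:ratio}
In each of the settings of Theorem \ref{thm:lower}, if $\delta_n\to0$ then $\eta_n:=\log(a_n/a_{n+1})\to0$.
\end{lemma}
\begin{proof}
Since $\delta_n\to0$, the variable $\varrho(\bar Y_n)/a_n$ converges in law to some $\xi$ with values in $(0,\infty)$. By \eqref{eq:scheme}, $(\bar Y_{n+1}-\bar Y_n)/a_n\to0$ in probability; when $\zeta\ne0$ we use that $\gamma_n/a_n\to0$. Therefore $e^{-\eta_n}\varrho(\bar Y_{n+1})/a_{n+1}$ also converges in law to $\xi$. If $\eta\in[0,\infty]$ is a limit point of $(\eta_n)$, then $e^{-\eta}\xi$ and $\xi$ have the same law, so $\eta=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(a)}

\begin{proof}
Suppose that $\sum\delta_n^2<\infty$, and let $p_k:=\min\{n:a_n\le2^{-k}\}$. Lemma \ref{lem:ratio} gives $2^ka_{p_k}\to1$. We fix a large $k$ and set $\alpha:=2^{-k}$.

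\medskip

$\bullet$ \textbf{The test function.} Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $\mathbf B(0,1/2)$ and supported in $\mathbf B(0,1)$. We take $F:=F_\alpha^\phi$, with all the $\phi_i$ equal to
$$\varphi_R(z):=\sqrt{1+|z|^2}\,\chi(z/R).$$
The derivatives of $\varphi_R$ of orders $1$ to $6$ are bounded uniformly in $R\ge1$. The function $\sqrt{1+|z|^2}$ increases with $|z|$ and has a positive definite Hessian. So there are $c$ and $R_1$ such that, for $R\ge R_1$ and $\theta\in[1/2,1]$,
\begin{equation}\label{eq:phiR}
\E\nabla^2\varphi_R(\theta G)\ge cI_d,\qquad \E\varphi_R(G)-\E\varphi_R(G/2)\ge c .
\end{equation}
We choose $R=R_1$ if $\zeta=0$, and $R=R_1\sqrt k$ otherwise. In the next two steps $p_k\le n<p_{k+1}$, and we write $\gamma=\gamma_n$ and $a=a_n=\theta\alpha$. In both cases $R\alpha\to0$ and $R^3\gamma\to0$ as $k\to\infty$.

\medskip

$\bullet$ \textbf{The Gaussian step.} We apply Lemma \ref{lem:expansion} at level $a$ to the functions $\varphi_R(\theta\,\cdot)$. Using $\nu_a(L_aF)=0$ and \eqref{eq:phiR}, we get
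\begin{equation}\label{eq:gaussstep}
\mu_n(P_{\gamma,a}F-F)\ge-CR\gamma\delta_n+\gamma^2\big(c-CR^2\delta_n-CR^3\gamma\big)\ge-CR\gamma\delta_n+c\gamma^2 .
\end{equation}

$\bullet$ \textbf{The gradient noise.} Here $\gamma\le C\alpha^2$. Write $X=X^x_\gamma$ and $\zeta=\zeta_n(x)$. The noise adds $\mu_n(\mathcal E)$ to the left-hand side of \eqref{eq:gaussstep}, where
$$\mathcal E(x):=\E[F(X+\gamma\zeta)-F(X)]=\E T,\qquad T:=F(X+\gamma\zeta)-F(X)-\gamma\langle\nabla F(X),\zeta\rangle .$$
We have $|T|\le C\gamma^2\alpha^{-2}|\zeta|^2\le C\gamma|\zeta|^2$. Moreover $F$ is convex on each ball $\mathbf B(x_i^\star,3r)$, where $r:=c_0R\alpha$ and $c_0$ depends only on the $H_i$. We distinguish three regions.

If $\varrho(x)\le r$, then $T\ge0$ unless $|X-x|>r$ or $\gamma|\zeta|>r$. Writing $W_\gamma=\sqrt\gamma\,G$, either event implies $|G|+|\zeta|\ge c\gamma^{-1/2}$. Hence
$$\mathcal E(x)\ge-C\gamma^3\,\E\big[|\zeta|^2(|G|+|\zeta|)^4\big]\ge-C\gamma^3 .$$
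If $r<\varrho(x)\le1$, then $\mathcal E(x)\ge-C\gamma^2\alpha^{-2}$. If $\varrho(x)>1$, then $0\le F\le CR$ and \eqref{eq:dist} give
$$\mathcal E(x)\ge-\E F(X)\ge-CR\,\mathbb P(a\sqrt\gamma|G|\ge c)\ge-CR\alpha^4\gamma^2\ge-C\gamma^2 .$$
By \eqref{eq:gauss}, $\nu_a(\varrho>r)\le Ce^{-cR_1^2k}\le C\alpha^3$ once $R_1$ is chosen large enough. Therefore
\begin{equation}\label{eq:noisestep}
\mu_n(\mathcal E)\ge-C\gamma^3-C\gamma^2\alpha^{-2}(\delta_n+\alpha^3)\ge-C\gamma\delta_n-o(\gamma^2).
\end{equation}

$\bullet$ \textbf{Conclusion.} By \eqref{eq:gaussstep} and \eqref{eq:noisestep},
$$\mu_n(F)-\mu_{n+1}(F)\le CR\gamma\delta_n-c\gamma^2\le CR^2\delta_n^2 .$$
By \eqref{eq:gauss} and \eqref{eq:phiR}, $\nu_{a_{p_k}}(F)-\nu_{a_{p_{k+1}}}(F)\ge c$ for large $k$. Summing over $n$ yields
$$c\le CR(\delta_{p_k}+\delta_{p_{k+1}})+CR^2\sum_{n=p_k}^{p_{k+1}-1}\delta_n^2,\qquad\text{so that}\qquad\sum_{n=p_k}^{p_{k+1}}\delta_n^2\ge\frac c{R^2}\ge\frac ck .$$
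The sum over $k$ diverges, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(b)}\label{subsec:b}

\begin{proof}
$\bullet$ \textbf{A bound for each test function.} Fix $\phi$ with $\ell_0:=\ell_0(\phi)>0$ and $\ell_2:=\ell_2(\phi)>0$. Assume that all the $\mathcal L_i\phi_i$ take their values in one interval of length $2\omega$, which then contains $0$. Let $F_n:=F^\phi_{a_n}$. The oscillation of $L_{a_n}F_n$ is at most $2\omega+o(1)$, and $\nu_{a_n}(L_{a_n}F_n)=0$. So Lemma \ref{lem:expansion} gives
\begin{equation}\label{eq:b1}
\mu_{n+1}(F_n)-\mu_n(F_n)\ge-(\omega+o(1))\gamma_n\delta_n+\Big(\frac{\ell_2}{2}+o(1)\Big)\gamma_n^2\ge-\Big(\frac{\omega^2}{2\ell_2}+o(1)\Big)\delta_n^2 .
\end{equation}
Let $\dot\phi_i(z):=\langle z,\nabla\phi_i(z)\rangle$. By Lemma \ref{lem:ratio}, $F_{n+1}-F_n=\eta_n(F^{\dot\phi}_{a_{n+1}}+o(1))$ uniformly. Since $\E\dot\phi_i(G)=\tr\E\nabla^2\phi_i(G)$, we obtain
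\begin{equation}\label{eq:b2}
\mu_{n+1}(F_{n+1})-\mu_{n+1}(F_n)=(\ell_0+o(1))\eta_n .
\end{equation}
The sequence $(\mu_n(F_n))$ is bounded and $\sum_{n<N}\eta_n=\log(a_1/a_N)\to\infty$. Adding \eqref{eq:b1} and \eqref{eq:b2} and summing over $n$, we get
\begin{equation}\label{eq:b3}
\liminf_{N\to\infty}\frac1{\log(1/a_N)}\sum_{n\le N}\delta_n^2\ge\frac{2\ell_0\ell_2}{\omega^2}.
\end{equation}

$\bullet$ \textbf{Choice of $\phi$.} Let $g\in\mathcal C_c^\infty(\R^d)$ be a non-increasing function of $|z|$ with values in $[0,2]$, approximating $2\cdot\mathbf 1_{|z|^2<d}$. Then $\kappa:=\E[(d-|G|^2)g(G)]$ is as close to $\kappa_d$ as we wish, and $\E\nabla^2g(G)=-(\kappa/d)I_d$. Let $(P^i_t)$ be the semigroup of $\mathcal L_i$ and set
$$\psi_i:=-\int_0^TP^i_tg\,dt,\qquad\text{so that}\qquad\mathcal L_i\psi_i=g-P^i_Tg .$$
As $T\to\infty$, $P^i_Tg\to\bar g:=\E g(G)$ uniformly on the support of $g$. Anderson's inequality \cite{Anderson} states that $\E g(x+Z)\le\E g(Z)$ for such a function $g$ and any centred Gaussian vector $Z$. It gives $0\le P^i_Tg\le P^i_Tg(0)$ everywhere. Hence $\mathcal L_i\psi_i$ takes its values in $[-\bar g-o(1),\,2-\bar g+o(1)]$. Moreover
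$$\E\nabla^2\psi_i(G)=-\int_0^Te^{-tS_i}\,\E\nabla^2g(G)\,e^{-tS_i}dt\ \underset{T\to\infty}{\longrightarrow}\ \frac{\kappa}{2d}S_i^{-1}.$$
For fixed $T$, the function $\psi_i$ and its derivatives have Gaussian decay. A distant smooth cut-off therefore changes $\mathcal L_i\psi_i$ and $\nabla^2\psi_i$ uniformly as little as we wish. This produces families $\phi$ with $\omega$ arbitrarily close to $1$ and $2\ell_0\ell_2$ arbitrarily close to $\kappa_d^2\Theta/2$. We conclude by \eqref{eq:b3}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(c)}

\begin{proof}
We may assume that $\delta_n=\dtv(\mu_n,\nu_{a_n})\to0$. The idea is to use a test function which is insensitive to the mismatch between $\tilde a_n$ and $a_n$.

The map $f\mapsto\E\nabla^2f(G)=\E[(GG^\top-I_d)f(G)]$ sends $\mathcal C_c^\infty(\R^d)$ onto the symmetric matrices, because the polynomials $z_kz_l-\mathbf 1_{k=l}$, $k\le l$, are linearly independent. Let $s_1,s_2,s_3$ be distinct eigenvalues of $S_{i_1},S_{i_2},S_{i_3}$, with unit eigenvectors $e_1,e_2,e_3$. Choosing $w_i\E\nabla^2\phi_i(G)=\sum_{k:\,i_k=i}c_ke_ke_k^\top$ gives $\ell_j(\phi)=\sum_kc_ks_k^j$. The Vandermonde matrix being invertible, there are families $\phi$ and $\psi$ such that
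$$\ell_0(\phi)=\ell_2(\phi)=1,\qquad\ell_1(\phi)=0,\qquad\ell_1(\psi)=1 .$$
By \eqref{eq:gen},
$$\nu_a(L_{\tilde a}F^\phi_a)=\Big(\frac{\tilde a^2}{a^2}-1\Big)\nu_a\big(\langle\Sigma\nabla V,\nabla F_a^\phi\rangle\big)=\Big(\frac{\tilde a^2}{a^2}-1\Big)\mathcal Z_aa^dJ_\phi(a),$$
where, with $x=x_i^\star+ay$ and $\hat\phi_i(y):=\phi_i(\sqrt2H_i^{1/2}y)$,
$$J_\phi(a):=\sum_i\int\Big\langle\Sigma(x)\frac{\nabla V(x)}{a},\nabla\hat\phi_i(y)\Big\rangle e^{-2(V(x)-V^\star)/a^2}dy .$$
As $a\to0$, $\mathcal Z_aa^dJ_\phi(a)\to\sum_iw_i\E\langle S_iG,\nabla\phi_i(G)\rangle=\ell_1(\phi)$. Next, apply $a\partial_a$ to $\Sigma(x)$, to $\nabla V(x)/a$ and to $(V(x)-V^\star)/a^2$. Each result tends to $0$ locally uniformly in $y$, since $V$ is $\mathcal C^2$. Thus $aJ_\phi'(a)\to0$. The same two facts hold for $\psi$, so $\tau:=J_\phi/J_\psi$ satisfies $\tau(a)\to0$ and $a\tau'(a)\to0$.

For large $n$ we set $F_n:=F^\phi_{a_n}-\tau(a_n)F^\psi_{a_n}$. Then $\nu_{a_n}(L_{\tilde a_n}F_n)=0$. We apply Lemma \ref{lem:expansion} at level $\tilde a_n$ and use that $\dtv(\nu_{a_n},\nu_{\tilde a_n})\to0$. This gives \eqref{eq:b1} with $\ell_2=1$ and some finite $\omega$. Since $\tau(a_n)\to0$ and $\tau(a_{n+1})-\tau(a_n)=o(\eta_n)$, \eqref{eq:b2} holds with $\ell_0=1$. Hence \eqref{eq:b3} holds as well, and $\sum\delta_n^2=\infty$.
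\end{proof}

\section{Convergence of the scheme at a prescribed rate}\label{sec:upper}

In this section we work under the assumptions of Theorem \ref{thm:upper}. As in \cite{PP,BP2}, we split the error into a sum of one-step errors. Here each of them is evaluated on a Gibbs measure, which is smooth, so no small time bound from a Dirac mass is needed. We write $P_k:=P_{\gamma_k,a_k}$, $\Lambda(x):=1+|x|^2$ and $\|\mu\|_\Lambda:=\int\Lambda\,d|\mu|$.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:consistency}
For $0<a'\le a\le1$ and $\gamma\le c$, we have $\|\nu_aP_{\gamma,a}-\nu_{a'}\|_\Lambda\le C(a')^{-8}(\gamma^2+a-a')$.
\end{lemma}

We postpone the proof to Appendix \ref{app}.

\begin{lemma}\label{lem:contraction}
There is $C_0>0$ with the following property. Let $\alpha\in(0,1]$ and $K:=e^{C_0/\alpha^2}$. Assume that $a_k\in[\alpha,1]$ and $\gamma_k\le\min(1/K,2\gamma_{k+1})$ for $m\le k<n$. Then every signed measure $\mu$ of mass zero satisfies
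$$\|\mu P_m\cdots P_{n-1}\|_\Lambda\le Ke^{-(\gamma_m+\dots+\gamma_{n-1})/K}\|\mu\|_\Lambda .$$
\end{lemma}
\begin{proof}
We combine a discrete coupling by change of measure, as in \cite{Wang,AC}, with the proof of Harris' theorem given in \cite{HM}. By dissipativity, $P_k\Lambda\le(1-c\gamma_k)\Lambda+C\gamma_k$. Consider a block $\Pi:=P_p\cdots P_{q-1}$ whose steps add up to a number in $[1,2]$. Then $\Pi\Lambda\le\lambda\Lambda+C_1$, where $\lambda<1$ and $C_1\ge1$ do not depend on $\alpha$.

\medskip

$\bullet$ \textbf{Coupling.} Let $\tau_k:=\gamma_k+\dots+\gamma_{q-1}$, and let $(X_k)$ be the scheme started from $X_p=x$. Let $(X'_k)$ start from $X'_p=y$ and be driven by the same $G_k$, with the additional increment $(\gamma_k/\tau_k)D_k$, where $D_k:=X_k-X_k'$. For $k\le q-2$ we have $1-\gamma_k/\tau_k=\tau_{k+1}/\tau_k\ge1/3$. Since the coefficients are Lipschitz-continuous,
$$\E|D_{k+1}|^2\le(\tau_{k+1}/\tau_k)^2(1+C\gamma_k)\,\E|D_k|^2 .$$
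Hence $\E|D_k|^2\le C\tau_k^2|x-y|^2$ for $k\le q-1$.

The process $X'$ is the scheme started from $y$, with $G_k$ shifted by the predictable vector $\sqrt{\gamma_k}(a_k\tau_k)^{-1}\sigma(X'_k)^{-1}D_k$. By the chain rule, the relative entropy of the law of $X'_{q-1}$ with respect to $\delta_yP_p\cdots P_{q-2}$ is at most $C|x-y|^2/\alpha^2$. For the last step, Pinsker's inequality for two Gaussian laws gives
$$\dtv(\delta_uP_{q-1},\delta_vP_{q-1})\le\frac{C|u-v|}{\alpha\sqrt{\gamma_{q-1}}},$$
while $\E|D_{q-1}|\le C\gamma_{q-1}|x-y|$. With the Bretagnolle-Huber inequality $\dtv\le2-e^{-\KL}$, we obtain
$$\dtv(\delta_x\Pi,\delta_y\Pi)\le2-e^{-C|x-y|^2/\alpha^2}+\frac{C|x-y|}{\alpha\sqrt K}.$$
Let $s:=\Lambda(x)+\Lambda(y)$ and $s_0:=4C_1/(1-\lambda)$. If $s\le s_0$ and $C_0$ is large enough, the right-hand side is at most $2-\theta$, where $\theta:=\frac12e^{-C_2/\alpha^2}$ and $C_2$ does not depend on $C_0$.

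\medskip

$\bullet$ \textbf{Contraction.} Let $\beta:=\theta/(4C_1)$ and $\|\mu\|':=\int(1+\beta\Lambda)d|\mu|$. For $x\neq y$ we have $\|\delta_x-\delta_y\|'=2+\beta s$ and
$$\|(\delta_x-\delta_y)\Pi\|'\le\dtv(\delta_x\Pi,\delta_y\Pi)+\beta(\lambda s+2C_1)\le\begin{cases}2-\theta/2+\beta\lambda s&\text{if }s\le s_0,\\2+\beta s(1+\lambda)/2&\text{if }s>s_0.\end{cases}$$
In both cases this is at most $(1-c\theta)(2+\beta s)$. Integrating $x$ and $y$ against the positive and negative parts of $\mu$ gives $\|\mu\Pi\|'\le(1-c\theta)\|\mu\|'$.

Let $T:=\gamma_m+\dots+\gamma_{n-1}$. The product $P_m\cdots P_{n-1}$ consists of at least $T/2-1$ blocks, followed by a remainder which is bounded for $\|\cdot\|_\Lambda$. As $\beta\|\cdot\|_\Lambda\le\|\cdot\|'\le2\|\cdot\|_\Lambda$, we get the factor $C\theta^{-1}e^{-c\theta T}$. This is at most $Ke^{-T/K}$ for large $C_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

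\begin{proof}
We take $A^2\ge10C_0$. Let $n$ be large, $m:=\lceil n/2\rceil$ and $K:=e^{C_0/a_n^2}\le U_n^{1/10}$.

The two monotonicity assumptions give $\eps_k\le(1+1/k)\eps_{k+1}$ and $U_{k+1}\le(1+1/k)U_k$. So for $m\le k\le n$,
$$\eps_n\le\eps_k\le2\eps_n,\qquad U_n/2\le U_k\le U_n,\qquad\gamma_n\le\gamma_k\le4\gamma_n\le1/K,\qquad\gamma_k\le2\gamma_{k+1}.$$
Since $a_k-a_{k+1}\le C\eps_k^2/U_k$, it follows that
\begin{equation}\label{eq:local}
\gamma_k^2+a_k-a_{k+1}\le C\gamma_k\,\eps_nU_n^{-1/3}.
\end{equation}
Moreover $\eps_k\le\min(\eps_1,n\eps_n/k)$ for all $k\le n$, so that
$$U_n\le e+\int_0^\infty\min(\eps_1,n\eps_n/t)^2dt\le Cn\eps_n .$$
Therefore $\gamma_m+\dots+\gamma_{n-1}\ge cn\gamma_n\ge cU_n^{1/3}$.

We now write
$$\mu_n-\nu_{a_n}=(\mu_m-\nu_{a_m})P_m\cdots P_{n-1}+\sum_{k=m}^{n-1}(\nu_{a_k}P_k-\nu_{a_{k+1}})P_{k+1}\cdots P_{n-1}$$
and set $u_n:=\|\mu_n-\nu_{a_n}\|_\Lambda/\eps_n$, which is finite. We apply Lemma \ref{lem:consistency}, Lemma \ref{lem:contraction} with $\alpha=a_n$, and \eqref{eq:local}. As $\sum_k\gamma_ke^{-(\gamma_{k+1}+\dots+\gamma_{n-1})/K}\le CK$, we obtain
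$$u_n\le2Ke^{-cU_n^{1/3}/K}u_m+CK^2a_n^{-8}U_n^{-1/3}=o(1)\,(u_{\lceil n/2\rceil}+1).$$
By induction $(u_n)$ is bounded, and then $u_n\to0$.
\end{proof}

\begin{remark}
The steps \eqref{eq:tuning} meet the conditions of \cite{BP2}. Indeed they decrease, $n\gamma_n\to\infty$, $\sum\gamma_n^2\le\int_e^\infty u^{-4/3}du$, and $(\gamma_n-\gamma_{n+1})/\gamma_{n+1}^2\le3/(n\gamma_{n+1})\to0$.
\end{remark}

\section{Lower bounds for arbitrary multiplicative noise}\label{sec:general}

\subsection{A one-step inequality}

The next bound involves neither the step nor the noise.

\begin{proposition}\label{prop:onestep}
Assume \eqref{eq:HV}, that $\sigma_n$ is admissible and that $\mu_n=h_n\nu_{a_n}$. Let $f(x)=\int e^{\langle\xi,x\rangle}\pi(d\xi)$, where $\pi$ is a probability measure on $\R^d$. Then
\begin{equation}\label{eq:onestep}
\mu_n(f)\le\mu_{n+1}(f)+\int f\,\Psi(h_n)\,d\nu_{a_n}.
\end{equation}
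\end{proposition}
\begin{proof}
By Tonelli's theorem, it suffices to treat $f=e^{\langle\xi,\cdot\rangle}$. Set
$$u:=\gamma_n\frac{L_{a_n}f}{f}=\gamma_n\Big(\langle\xi,b_{a_n}\rangle+\frac{a_n^2}{2}\langle\xi,\Sigma_n\xi\rangle\Big).$$
The Gaussian Laplace transform and Jensen's inequality give
$$\E[f(\bar Y_{n+1})\,|\,\bar Y_n=x]=f(x)e^{u(x)}\,\E e^{\gamma_n\langle\xi,\zeta_n(x)\rangle}\ge f(x)e^{u(x)} .$$
By \eqref{eq:gen}, \eqref{eq:gauss} and admissibility, $fu$ is $\nu_{a_n}$-integrable with integral zero. Finally, the inequality $e^t\ge1+t$ at $t=u+\log h_n$ reads
$$h_n\le h_ne^u+\Psi(h_n)-u .$$
It remains to multiply by $f$ and to integrate against $\nu_{a_n}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
Suppose that $\sum_{n\ge m}\K_n$ is finite for some $m$. It then tends to $0$ as $m\to\infty$. Choose a unit vector $v$ such that $\langle v,\cdot\rangle$ has a unique maximizer on $\argmin V$, say $x_1^\star$, and set
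$$f_m(x):=\exp\big(\langle v,x-x_1^\star\rangle/a_m\big).$$
For $n\ge m$ we have $f_m\le e^{\varrho/a_n}$. Let $\theta:=1+d^{-1/2}$. By \eqref{eq:gauss}, $d\nu_a/d\nu_{\theta a}\le Ce^{-c\varrho^2/a^2}$ for $a\le1$. Hence, for $m$ large,
$$f_m\nu_{a_n}\le C\nu_{\theta a_n},\qquad n\ge m,$$
where $C$ depends neither on $m$ nor on $n$. Since $|h-1|\le C(\sqrt{\Psi(h)}+\Psi(h))$, this implies $|\mu_n(f_m)-\nu_{a_n}(f_m)|\le C(\sqrt{\K_n}+\K_n)$. We sum \eqref{eq:onestep} from $m$ to $n$ and let $n\to\infty$:
$$\nu_{a_m}(f_m)\le\nu^\star(f_m)+C\sqrt{\K_m}+C\sum_{n\ge m}\K_n .$$
As $m\to\infty$, the right-hand side tends to $w_1$. By Fatou's lemma in the coordinate $z_1^{a_m}$, the left-hand side has a lower limit of at least $w_1\exp(\langle v,H_1^{-1}v\rangle/4)>w_1$. This is a contradiction.
\end{proof}

\section{The quadratic potential in high dimension}\label{sec:dim}

In this section $\nu_a=\mathcal N(0,\frac{a^2}{2}I_d)$, the constants without a subscript are universal, and $\delta$ is small enough. We shall use that $\Psi(e^t)\le t^2e^{|t|}$.

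\subsection{Proof of Theorem \ref{thm:dim}(a)}

\begin{proof}
For constant matrices $\sigma_n$ we can write $\mu_n=\mathcal N(0,\frac{a_n^2}{2}(I_d+R_n))$. With $T_n:=\gamma_n\Sigma_n$, the covariance of $\bar Y_{n+1}$ is $\frac{a_n^2}{2}M_n$, where
$$M_n:=(I_d-T_n)(I_d+R_n)(I_d-T_n)+2T_n .$$

$\bullet$ \textbf{Lower bound.} By \cite[Theorem 1.1]{DMR}, $\delta_n\ge\frac1{50}\min(1,\|R_n\|_F)$. Thus $\|R_n\|_F\le C\delta\le1/2$, and
$$\tr M_n-\tr(I_d+R_n)=-2\tr(T_nR_n)+\tr(T_n(I_d+R_n)T_n)\ge-2\|T_n\|_F\|R_n\|_F+\tfrac12\|T_n\|_F^2\ge-2\|R_n\|_F^2 .$$
Hence $\E|\bar Y_{n+1}|^2\ge(1-C\delta^2/d)\,\E|\bar Y_n|^2$. On the other hand, $a_N\le a_1/2$ gives $\E|\bar Y_N|^2\le\frac38\E|\bar Y_1|^2$. So $N\ge cd/\delta^2$.

\medskip

$\bullet$ \textbf{Upper bound.} Take $\sigma_n=I_d$, $\gamma_n=\gamma:=c_1\delta/\sqrt d$ and $a_{n+1}^2=a_n^2/(1+\gamma^2)$. The level is halved within $C/\gamma^2$ iterations. We have $R_n=r_nI_d$ with $r_1=0$ and $0\le r_{n+1}\le(1-\gamma)r_n+3\gamma^2$, so $r_n\le3\gamma$. It follows that
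$$|\log h_n|\le Cc_1\delta(1+|\xi|),\qquad\xi:=(2|x|^2/a_n^2-d)/\sqrt d .$$
For $1\le\theta\le1+d^{-1/2}$ we have $\nu_{\theta a_n}(e^{c|\xi|})\le C$. Therefore $\K_n\le Cc_1^2\delta^2\le\delta^2$ for a small universal $c_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}(b)}

\begin{proof}
Let $p<q\le N$ with $q-p\le1/\delta$, and let $\lambda:=1/(2\sqrt d)$. The function $f(x):=\exp(\lambda|x|^2/a_p^2)$ is the Laplace transform of a Gaussian measure, so Proposition \ref{prop:onestep} applies to it. For $n\ge p$,
$$f\nu_{a_n}=\theta_n^d\,\nu_{\theta_na_n},\qquad\theta_n:=(1-\lambda a_n^2/a_p^2)^{-1/2}\in[1,1+d^{-1/2}],$$
and $(\theta_n)$ is non-increasing. By Jensen's inequality $\Psi(\theta_n^{-d}\mu_n(f))\le\K_n\le\delta^2$, so $|\theta_n^{-d}\mu_n(f)-1|\le2\delta$. Summing \eqref{eq:onestep} from $p$ to $q-1$ gives
$$(1-2\delta)\theta_p^d\le(1+2\delta)\theta_q^d+\delta\,\theta_p^d .$$
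Consequently
$$C\delta\ge d\log\frac{\theta_p}{\theta_q}=\frac d2\int_{\lambda a_q^2/a_p^2}^{\lambda}\frac{dt}{1-t}\ge\frac{\sqrt d}{4}\Big(1-\frac{a_q^2}{a_p^2}\Big).$$
We can split $[1,N]$ into at most $2N\delta+1$ such intervals $[p,q]$. Then
$$\frac14\ge\frac{a_N^2}{a_1^2}\ge1-(2N\delta+1)\frac{C\delta}{\sqrt d},$$
which yields $N\ge c\sqrt d/\delta^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}(c)}

\begin{proof}
Cooling only changes the law of the radius, so we put all the noise in the radial direction. Let $\gamma:=c_1\delta\le1/24$ and
$$\gamma_n=\gamma,\qquad a_{n+1}=\frac{a_n}{1+\gamma^2/\sqrt d},\qquad\Sigma_n(x)=\frac{2xx^\top}{|x|^2+da_n^2/2},\qquad\sigma_n=\Sigma_n^{1/2}.$$
The level is halved at some $N\le C\sqrt d/\gamma^2$, and $\K_1=0$. We show that, for fixed $\gamma$,
\begin{equation}\label{eq:goal}
\limsup_{d\to\infty}\ \max_{n<N}\K_{n+1}\le C\gamma^2 .
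\end{equation}
The result then follows by choosing $c_1$ small.

\medskip

$\bullet$ \textbf{The radial chain.} The laws $\mu_n$ are invariant under rotations. Let $r_n:=\sqrt2|\bar Y_n|/a_n$ and $y_n:=r_n-\sqrt d$. Computing the correction term gives
\begin{equation}\label{eq:radial}
r_{n+1}=\Big(1+\frac{\gamma^2}{\sqrt d}\Big)\Big|\sqrt d+(1-\gamma k(r_n))y_n+\sqrt{2\gamma s(r_n)}\,g_n\Big|,
\end{equation}
where the $g_n:=\langle G_n,\bar Y_n\rangle/|\bar Y_n|$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $y_1$, and where
$$s(r):=\frac{2r^2}{r^2+d},\qquad k(r):=\frac{2r(r+\sqrt d)}{r^2+d}\Big(1+\frac1{r^2+d}\Big).$$
We have $s\le2$, $0\le k\le6$, and $k\ge2$ on $[\sqrt d,\infty)$.

Let $p_n$ be the density of $y_n$. Then $p_1$ is the density of $|G|-\sqrt d$, and $h_n=p_n/p_1$ as a function of $y=\sqrt2|x|/a_n-\sqrt d$. By Stirling's formula, $p_1$ converges locally uniformly to the density of $\mathcal N(0,1/2)$. Since $(\log p_1)''\le-1$ and the mode of $p_1$ lies in $[-1,0]$, we also have $p_1(y)\le Ce^{-y^2/4}$. For $1\le\theta\le1+d^{-1/2}$ and $r=y+\sqrt d$,
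$$\frac{d\nu_{\theta a_n}}{d\nu_{a_n}}=\theta^{-d}e^{(1-\theta^{-2})r^2/2}\le e^{(1-\theta^{-2})(r^2-d)/2}\le\omega_d(y):=e^{2y_++y_+^2/\sqrt d}.$$
Thus $\K_n\le\int\omega_d\Psi(h_n)p_1\,dy$.

\medskip

$\bullet$ \textbf{Comparison with a linear chain.} Let $\tilde y_1=y_1$ and
\begin{equation}\label{eq:AR}
\tilde y_{n+1}=(1-2\gamma)\tilde y_n+\gamma^2+\sqrt{2\gamma}\,g_n .
\end{equation}
With probability tending to $1$, the variables $|y_1|$ and $|g_n|$, $n\le N$, are all at most $\log d$. On this event $|\tilde y_n|\le C_\gamma\log d$. As long as $|y_n-\tilde y_n|\le1$, we have $|k(r_n)-2|+|s(r_n)-1|\le C_\gamma d^{-1/2}\log d$, so \eqref{eq:radial} gives
$$|y_{n+1}-\tilde y_{n+1}|\le(1-2\gamma)|y_n-\tilde y_n|+C_\gamma d^{-1/2}\log^2d .$$
By induction, $\max_{n\le N}|y_n-\tilde y_n|\to0$ in probability.

Let $\mathcal G$ be the set of the laws $\mathcal N(u,v)$ with $0\le u\le\gamma/2$ and $1/2\le v\le1/(2-2\gamma)$. It is compact, and it is stable under \eqref{eq:AR}. Take any sequence $d\to\infty$ with indices $n=n(d)<N$. Along a subsequence, $y_n$ converges in law to an element of $\mathcal G$. Then so does $y_{n+1}$, and we call $p$ the density of its limit.

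\medskip

$\bullet$ \textbf{Convergence of the densities.} The transition density $q_d(y,y')$ of $(y_n)$ converges locally uniformly to that of \eqref{eq:AR}. For $y'$ in a compact set and $d$ large, it is bounded uniformly in $y$. This is clear when $r=y+\sqrt d\ge\sqrt d/4$, because then $s(r)\ge c$. When $r<\sqrt d/4$, the Gaussian variable inside the absolute value in \eqref{eq:radial} has its mean in $[0,\sqrt d/2]$. The bound then holds because a Gaussian density is at most $1$ at distance at least $1$ from its mean. Hence $p_{n+1}\to p$ pointwise, with local bounds.

Restricting to $\{|y_n|\le2\}$, which has probability at least $1/2$ for large $d$, we also get $p_{n+1}(y)\ge c_\gamma e^{-C_\gamma y^2}$ for $y>-\sqrt d$. Therefore
\begin{equation}\label{eq:dom}
\Psi(h_{n+1})p_1\le p_{n+1}+C_\gamma(1+y^2)e^{-y^2/4}.
\end{equation}

$\bullet$ \textbf{Conclusion.} By \eqref{eq:radial} and the bounds on $k$ and $s$,
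$$(y_{j+1})_+\le(1-\gamma)(y_j)_++1+2|g_j|\qquad\text{for all }j .$$
So the sub-Gaussian norm of $(y_j)_+$ is at most $C/\gamma$, and $\E\,\omega_d(y_j)^2\le C_\gamma$ for large $d$. Together with the tightness of $y_{n+1}$ and \eqref{eq:dom}, this shows that $\{|y|>L\}$ contributes to $\int\omega_d\Psi(h_{n+1})p_1dy$ an amount which tends to $0$ as $L\to\infty$, uniformly in large $d$. Dominated convergence on $[-L,L]$ then gives
$$\limsup\K_{n+1}\le\frac1{\sqrt\pi}\int e^{2y_+}\Psi(h(y))e^{-y^2}dy,\qquad h(y):=\sqrt\pi\,e^{y^2}p(y).$$
As $p\in\mathcal G$, we have $|\log h(y)|\le C\gamma(1+y^2)$, and the integral is at most $C\gamma^2$. The sequence $n(d)$ was arbitrary, so \eqref{eq:goal} follows.
\end{proof}

\appendix

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:consistency}}\label{app}

\begin{proof}
The moments of $\nu_a$ are bounded uniformly in $a\le1$, and $\partial_a\nu_a=4a^{-3}(V-\nu_a(V))\nu_a$. Thus $\|\nu_a-\nu_{a'}\|_\Lambda\le C(a')^{-3}(a-a')$. It remains to bound $\nu_a(P_{\gamma,a}f)-\nu_a(f)$ for $f\in\mathcal C_c^\infty(\R^d)$ with $|f|\le\Lambda$.

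For $u=(s,w)\in\R\times\R^d$ we set
$$T_u(x):=x+sb_a(x)+a\sigma(x)w,\qquad g(u):=\nu_a(f\circ T_u).$$
Then $\nu_a(P_{\gamma,a}f)=\E g(\gamma,\sqrt\gamma\,G)$ and $|g(u)|\le C(1+|u|^2)$. Since $T_u$ is affine in $u$, a partial derivative of $g$ of order $k$ has the form
$$\int\nabla^kf(T_u(x))[v_1(x),\dots,v_k(x)]\,\nu_a(x)dx,$$
where each $v_j$ is $b_a$ or a column of $a\sigma$.

For $|u|\le c$ we have $\|\nabla T_u-I_d\|_\infty\le1/2$. We can then integrate by parts $k$ times, using the identity $(\nabla\varphi)\circ T_u=(\nabla T_u)^{-\top}\nabla(\varphi\circ T_u)$. The derivatives of $(\nabla T_u)^{-1}$ and of the $v_j$ have polynomial growth, and $\int(1+|x|)^p\|\nabla^j\nu_a\|dx\le C_{p,j}\,a^{-2j}$. Hence the derivatives of $g$ up to order $4$ are bounded by $Ca^{-8}$ on $\{|u|\le c\}$.

Together with the growth bound on $g$, this shows that $g$ differs from its Taylor polynomial of degree $3$ at $0$ by at most $Ca^{-8}|u|^4$, for all $u$. We take $u=(\gamma,\sqrt\gamma\,G)$. The terms which are odd in $w$ have mean zero, so
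$$\nu_a(P_{\gamma,a}f)=g(0)+\gamma\Big(\partial_s+\frac12\Delta_w\Big)g(0)+O(a^{-8}\gamma^2)=\nu_a(f)+\gamma\,\nu_a(L_af)+O(a^{-8}\gamma^2).$$
Finally $\nu_a(L_af)=0$ by \eqref{eq:gen}.
\end{proof}

\end{document}
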